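# Accelerated Stochastic Block Coordinate Descent under Arbitrary Unknown Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Qian and Xie compute Wasserstein barycenters asynchronously with an accelerated stochastic block coordinate method. It requires a known bound on all delays, and both its iteration count and its oracle count grow with that bound. We give a method that uses no prior information about the delays. It attains the same accuracy bound and oracle bound on every schedule, including unbounded and adaptively chosen ones. It runs for $O(\bar\tau R\sqrt{L/\epsilon})$ iterations, where $\bar\tau$ is the median over time of an effective delay. For any fixed $p>4$, the effective delay is controlled by a coupling-weighted $p$-th moment of the ages of the information at each node. The exponent 4 is critical: a lower bound for all randomized algorithms matches our delay dependence for every $p\neq4$ and rules out the accelerated rate for $p<4$.

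## 1 Introduction

We study the problem

$$\min_{\eta=(\eta_1,\dots,\eta_m)}\varphi(\eta),\tag{1}$$

where $\varphi$ is convex and $L$-smooth. Node $i$ owns the block $\eta_i$, can sample the $i$-th partial gradient, and hears about the other blocks with a delay. The dual of the entropy regularized Wasserstein barycenter problem (WBP) has this form [2].

The main theorem of Zhang, Qian and Xie [1, Theorem 2] treats (1) when all delays are at most a known $\tau\le m$. Their method ASBCDS reaches expected accuracy $\epsilon$ with

$$O\big(m\tau\sqrt{L/\epsilon}\big)\ \text{iterations},\qquad O\big(m\tau\sqrt{L/\epsilon}+m\tau^2\sigma^2/\epsilon^2\big)\ \text{oracle calls}.\tag{2}$$

Here $\sigma^2$ is the variance, and the distance to a minimizer is suppressed. A single late message thus determines the step size for the whole run.

Other accelerated coordinate methods also assume bounded delays [3, 4, 5]. For full gradients and a fixed delay, waiting is optimal [6], and a recent method nearly matches it without idling [7]. Attia, Gaash and Koren [8] adapt to every quantile of an arbitrary delay sequence. In their setting each worker estimates the whole gradient, so late answers can be discarded, whereas in (1) no node can replace another. Pairwise Lipschitz constants have been combined with known per-link delay bounds in [9, 10], and unbounded delays are treated in [11], all without acceleration. The momentum methods of [12] tolerate unbounded delays under additional structural assumptions on the objective.

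Our results are as follows.

- We propose self-paced block coordinate descent (SPBCD), whose parameters do not depend on the delays. On every schedule it reaches accuracy $\epsilon$ with $O(mR\sqrt{L/\epsilon}+m\sigma^2R^2/\epsilon^2)$ oracle calls, where $R$ bounds the distance to a minimizer.
- It takes $O(\bar\tau R\sqrt{L/\epsilon})$ iterations, where $\bar\tau$ averages over the links of a node and takes a median over time. In the setting of (2), $\bar\tau\le2m+\tau$. In general $\bar\tau$ can stay small even though every link has long outages and some link is down at every moment.
- If the weighted $p$-th moment of the ages is at most $h^p$, the minimax noiseless error after $K$ iterations is $\Theta_p\big(LR^2(h/K)^{\min\{2,p/2\}}\big)$ for every $p\ne4$. At $p=4$ our bounds differ by a logarithm. The variance term is also optimal.

We then apply the method to WBP. The paper is theoretical and contains no experiments.

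## 2 Notation and Preliminaries

A subscript $i$ or $j$ selects a block, and omitting it stacks the blocks. Norms are Euclidean, and $x_+=\max\{x,0\}$. The starting point is $0$, and $\varphi$ has a minimizer $\eta^*$ with $\|\eta^*\|\le R$.

### 2.1 Decentralized Wasserstein Barycenter

Each vertex $v$ of a connected graph $(\mathcal V,\mathcal E)$ holds a measure $\mu_v$. Let $\mathcal I$ be an oriented incidence matrix acting blockwise, so that $W=\mathcal I\mathcal I^\top$ is the Laplacian. With one block per edge, the dual of the $\beta$-regularized WBP is

$$\varphi(\eta)=\sum_{v\in\mathcal V}\mathcal W^*_{\beta,\mu_v}\big([\mathcal I\eta]_v\big).\tag{3}$$

By [2], $\nabla\mathcal W^*_{\beta,\mu_v}(y)=\mathbb E_{Y\sim\mu_v}\operatorname{softmax}((y-c(Y))/\beta)$, where $c(Y)$ is the vector of transport costs from $Y$ to the support points.

The dual in [1, 2] has $\sqrt W$ in place of $\mathcal I$. The two forms have the same optimal value, and their least-norm solutions have the same norm.

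### 2.2 A General Block Formulation

An oracle call at node $i$ returns $g_i(x,\xi)$, where $\mathbb E_\xi g_i(x,\xi)=\nabla_i\varphi(x)$. A sample $\xi$ may be used at two points. We fix weights $w_{ij}\ge0$ and call the pair $(i,j)$ *weak* if $w_{ij}<1$.

- **(A1)** For each weak pair there is $C_{ij}\ge0$ such that $\mathbb E\|g_i(x,\xi)-g_i(y,\xi)\|^2\le C_{ij}^2\|x_j-y_j\|^2$ whenever $x$ and $y$ differ only in block $j$. For every $j$, with the convention $0/0=0$,
$$\sum_{i:\,w_{ij}<1}C_{ij}^2/w_{ij}\le L^2 .$$
- **(A2)** Let the points $x^1,\dots,x^m$ arise from a common point by changing, in $x^i$, only blocks $j$ with $(i,j)$ weak. Then $\sum_i\mathbb E\|g_i(x^i,\xi)-\nabla_i\varphi(x^i)\|^2\le\sigma^2$.

For $w\equiv1$, (A1) is empty and (A2) is the variance assumption of [1]. For any weights, (A2) follows from blockwise variance bounds that sum to $\sigma^2$.

We call a problem *balanced* if constants $C_{ij}$ exist for all pairs and the row and column sums of $C$ are at most $L$. We then take $w_{ij}=C_{ij}/L$. This choice satisfies (A1) and $\sum_jw_{ij}\le1$.

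### 2.3 Schedules and Effective Delay

In iteration $k=1,2,\dots$ an arbitrary set of nodes is activated; in [1] it is a single node. The result of an activation includes the node's earlier results. It reaches the node itself at the next iteration, and the other nodes at arbitrary later iterations.

The schedule may depend on the entire history. We require only that each node is activated infinitely often, that each result eventually arrives, and that each fresh random draw is independent of everything preceding it.

Let $k'<k$ be the latest activation of $j$ whose result has reached $i$ by the start of iteration $k$, with $k'=0$ if there is none. The *age* is $\tau_{ij}(k)=k-k'$. For a fixed $p>0$, the *effective delay* $\bar\tau(k)$ is the least positive integer $h$ such that

$$\sum_jw_{ij}\big(\lceil\tau_{ij}(k)/h\rceil-1\big)^p<1\qquad\text{for all }i.\tag{4}$$

For a positive integer $h$, we have $\bar\tau(k)\le h$ if all ages are at most $h$. Since $\lceil x\rceil-1<x$, we also have $\bar\tau(k)\le h$ if

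$$\max_i\sum_jw_{ij}\,\tau_{ij}(k)^p\le h^p.\tag{5}$$

## 3 Algorithms and Convergence Analyses

This section gives the method and its guarantee, then the lower bounds, and finally the application to WBP. Full proofs are in the appendix.

### 3.1 Self-Paced Accelerated Stochastic Block Coordinate Descent

Each node executes rounds $t=1,\dots,N$ at its own pace, where $N=2^S$. Put $b_s=2^s$ and $A_t=\sum_{r\le t}r_+$. Node $i$ maintains $\eta_i(t)$, $\zeta_i(t)$, and moving averages $v_{i,s}(t)$ of $\zeta_i$ for $0\le s\le S$. All of these vanish for $t\le0$.

**Pacing.** Let $n_{ij}$ be the last round of node $j$ that node $i$ holds when an activation begins. If $i$ executes round $t$ in that activation, its *lags* are $l_{ij}(t)=(t-1-n_{ij})_+$. It may execute the round only if

$$\sum_jw_{ij}\,l_{ij}(t)^p<1.\tag{6}$$

This relaxes the hard limits on the lag used in network synchronizers [13] and stale synchronous parallelism [14]. For $t>N$ we set $l_{ij}(t)=0$.

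**Forecasts.** Missing blocks are extrapolated by the momentum compensation of [3, 1]. For $b\ge1$ let

$$\lambda_j(t\mid t-b)=\frac{A_{t-b}\,\eta_j(t-b)+(A_t-A_{t-b})\,\zeta_j(t-b)}{A_t},\qquad\lambda_j(t)=\lambda_j(t\mid t-1).$$

The blocks that are late at scale $s$ form the set

$$J_{i,s}(t)=\{j:\ l_{ij}(t)\ge b_s\ \text{ or }\ l_{ij}(t-1+b_s)\ge b_s\}.$$

Define a point $\omega_{i,s}(t)$ blockwise. For $j\notin J_{i,s}(t)$, its $j$-th block is $\lambda_j(t)$. For $j\in J_{i,s}(t)$, it is $\lambda_j(t\mid t-b)$, where $b$ is the least power of two exceeding $l_{ij}(t)$.

Node $i$ can form $\omega_{i,s}(t)$ from its round $t-1+b_s$ onward, because $l_{ij}(t-1+b_s)<b_s$ means that it then holds round $t-1$ of node $j$.

**Corrections.** Different nodes use different forecasts, so their partial gradients need not belong to a common point. They repair the discrepancy afterwards using

$$e_{i,s}(t,\xi)=t\,\big[g_i(\omega_{i,s}(t),\xi)-g_i(\omega_{i,s-1}(t),\xi)\big],\qquad1\le s\le S.$$

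This step borrows from error feedback [15] and multilevel sampling [16]. The moving average at scale $s$ supplies the damping that pays for postponing the repair at that scale. The underlying recursion is that of accelerated stochastic approximation [17].

> **Algorithm 1: SPBCD at node $i$**
>
> **Input:** $p$, $N=2^S$, a batch size $B$, the constants $L,\sigma,R$, and row $i$ of $w$.
>
> Set $\gamma=\sigma N^{3/2}/(R\sqrt B)$ and $M_0=2L+\gamma$. For $1\le s\le S$, set $M_s=960\,L\,b_{s-1}^{\,2-p/2}$ and $c_{i,s}=0$.
>
> On activation, record the $n_{ij}$. For $t=n_{ii}+1,n_{ii}+2,\dots$, as long as $t\le N$ and (6) holds:
>
> 1. Let $G_i(t)$ be the average of $g_i(\omega_{i,0}(t),\xi)$ over $B$ fresh samples.
> 2. For each $s\ge1$ such that $b_s$ divides $t-1$ and $t>2b_s$, draw $r$ uniformly from $\{t-2b_s,\dots,t-b_s-1\}$, draw a fresh $\xi$, and set $c_{i,s}=e_{i,s}(r,\xi)$.
> 3. Set $d_i(t)=t\,G_i(t)+\sum_{s\ge1}c_{i,s}$ and
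> $$\zeta_i(t)=\frac{\sum_{s=0}^S(M_s/b_s)\,v_{i,s}(t-1)-d_i(t)}{\sum_{s=0}^SM_s/b_s}.$$
> 4. Set $v_{i,s}(t)=v_{i,s}(t-1)+\big(\zeta_i(t)-v_{i,s}(t-1)\big)/b_s$ for $0\le s\le S$.
> 5. Set $\eta_i(t)=\big(A_{t-1}\eta_i(t-1)+t\,\zeta_i(t)\big)/A_t$.
>
> Send the new values of $\eta_i$ and $\zeta_i$.
>
> **Output:** $\eta_i(N)$.

The query points of an activation depend only on the random indices and on data held at its start. Its oracle calls can therefore be made as one parallel batch.

The next lemma collects the properties of the late sets.

**Lemma 1.** *For $1\le t\le N$,*

$$\{j:l_{ij}(t)\ge1\}=J_{i,0}(t)\supseteq J_{i,1}(t)\supseteq\dots\supseteq J_{i,S}(t)=\emptyset .$$

*Every pair $(i,j)$ with $j\in J_{i,0}(t)$ is weak, and $\sum_{j\in J_{i,s}(t)}w_{ij}\le2b_s^{-p}$.*

Our main result follows.

**Theorem 1.** *Let $\varphi$ be convex and $L$-smooth, and assume (A1) and (A2). Let $p>0$ and $H_p(N)=\sum_{s=0}^S2^{s(2-p/2)}$. On every schedule, Algorithm 1 has the following properties.*

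*(a) It makes at most $mN(B+2)$ oracle calls, and*

$$\mathbb E\varphi(\eta(N))-\varphi(\eta^*)\le\frac{10^3H_p(N)\,LR^2}{N^2}+\frac{2\sigma R}{\sqrt{BN}}.$$

*(b) Suppose that, for some positive integer $h$, at least $hN$ of the iterations $k\le K$ satisfy $\bar\tau(k)\le h$. Then each node has finished by the end of its first activation at or after iteration $K$.*

*In particular, fix $p>4$ and $\epsilon\le LR^2$. Suitable $N=O_p(R\sqrt{L/\epsilon})$ and $B$, both independent of the schedule, give expected accuracy $\epsilon$ with*

$$O_p\Big(mR\sqrt{L/\epsilon}+\frac{m\sigma^2R^2}{\epsilon^2}\Big)$$

*oracle calls. Part (b) applies to every $K\ge2N\bar\tau$, where $\bar\tau$ is the lower median of $\bar\tau(1),\dots,\bar\tau(K)$.*

*Sketch of Proof.* Part (a) takes five steps.

- **Step 1:** The increments of $v_s$ control all forecast errors of depth at most $b_s$.
- **Step 2:** Rule (6) converts this into a bound on the gradient errors at scale $s$.
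- **Step 3:** Summation by parts shows that a corrected error costs only its product with the movement made before the correction.
- **Step 4:** The update produces a negative term at each scale, which absorbs that cost.
- **Step 5:** The standard accelerated descent inequality gives the bound.

Part (b) is an induction along the iterations with $\bar\tau(k)\le h$. ∎

**Remark 1.** Take $w_{ij}=1/m$ and $p=6$, with every node active in every iteration. At each moment an adversary keeps up to $m/T^6$ blocks as much as $T$ iterations old, while all other ages equal one. It may change this set over time so that every link reaches age $T$. A global or per-link delay bound must then be at least $T$, but (5) gives $\bar\tau(k)\le2$. If the ages are also unrestricted in half of the iterations, our time bound only doubles.

We next specialize Theorem 1 to the hypotheses of [1].

**Corollary 1.** *Assume only convexity, $L$-smoothness and the variance bound of [1]. Activate one node per iteration, in successive permutations of the nodes, and let all reads be at most $\tau$ iterations old. For $\epsilon\le LR^2$ and any $\tau$, known or not, SPBCD reaches expected accuracy $\epsilon$ in $O((m+\tau)R\sqrt{L/\epsilon})$ iterations with $O(mR\sqrt{L/\epsilon}+m\sigma^2R^2/\epsilon^2)$ oracle calls.*

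*Proof.* Take $w\equiv1$ and $p=6$. Every age is at most $2m+\tau$, and any $2m$ consecutive iterations activate every node. ∎

Permutations are the activation scheme implemented in [1]. With $w\equiv1$ the nodes simply wait for one another, so this corollary alone is elementary (compare [6]). The substance of Theorem 1 is that nodes can advance without their weakly coupled neighbors.

For random schedules, the maximum over nodes in (5) costs only an additive logarithm.

**Proposition 1.** *Let $\sum_jw_{ij}\le1$ for all $i$. Suppose $\mathbb E[e^{X/\theta}\mid\text{history}]\le2$ whenever $X$ is the wait for a node's next activation or the transit time of a new result to a node. Then the expected iteration at which the last node finishes is $O_p(\theta(N+\log m))$.*

For independent uniform activations and delays at most $\tau$, one can take $\theta=O(m+\tau)$.

### 3.2 Optimality and the Fourth-Moment Threshold

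The lower bounds apply to arbitrary randomized algorithms. Nodes may know the schedule, query any points, make adaptive queries within an activation, and send messages of any size. The output may use the data of all nodes. We assume only that the total number of calls has some bound independent of the dimension.

**Theorem 2.** *(a) Let $p>0$, and let $1\le h\le K$ be integers. For every algorithm there are a balanced noiseless problem and a fixed schedule, with all nodes active and (5) valid in every iteration, such that the output $\hat\eta$ after $K$ iterations satisfies*

$$\mathbb E\varphi(\hat\eta)-\varphi(\eta^*)\ge\frac{LR^2}{30000}\Big(\frac hK\Big)^{\min\{2,\,p/2\}}.$$

*(b) For every $m$ and every algorithm that makes at most $Q$ oracle calls, some balanced problem with $m$ blocks satisfying (A2) has expected error at least $\frac1{16}\min\{LR^2,\sigma R\sqrt{m/Q}\}$.*

In part (a), the number of nodes and the dimension depend on the parameters.

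**Remark 2.** Suppose (5) always holds, and let $N$ be the largest power of two with $hN\le K$. The factor $H_p(N)$ is $O_p(1)$ for $p>4$, equals $1+\log_2N$ for $p=4$, and is $O_p(N^{2-p/2})$ for $p<4$. Theorem 1 therefore matches part (a) up to a constant for every $p\ne4$, and up to a logarithm for $p=4$. Part (b) shows that the term $m\sigma^2R^2/\epsilon^2$ is necessary.

### 3.3 A Barycenter Algorithm without Delay Bounds

We apply SPBCD to (3), with the edges as the nodes of Section 2.3. Both endpoints store the trajectory of an edge. Activating an edge starts an exchange in which its endpoints evaluate (6) and swap their sampled softmax vectors. They use the data held at the start of the exchange, and they complete it before that edge is activated again.

Let $\Delta$ be the maximum degree. Let $a_f(k)$ be the time since the start of the latest completed exchange on edge $f$, with $a_f(k)=k$ if there is none.

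**Corollary 2.** *Fix $p>4$ and $\epsilon\le\Delta R^2/\beta$. Then $N=O_p(R\sqrt{\Delta/(\beta\epsilon)})$ rounds give expected dual accuracy $\epsilon$, and Theorem 1(b) holds with*

$$\bar\tau(k)\le\Big\lceil\max_v\Big(\frac1\Delta\sum_{f\ni v}a_f(k)^p\Big)^{1/p}\Big\rceil .$$

*Proof.* The sampled partial gradient of an edge is a difference of two independent softmax vectors. Each lies in the simplex and is $1/\beta$-Lipschitz in its argument. We may therefore take $C_{ef}=|e\cap f|/\beta$, $L=2\Delta/\beta$ and $\sigma^2=2|\mathcal E|$, and the problem is balanced.

Edges disjoint from $e$ have weight zero and do not enter $g_e$, so the computation is local. Finally,

$$\sum_fw_{ef}\tau_{ef}(k)^p\le\frac1{2\Delta}\sum_{v\in e}\sum_{f\ni v}a_f(k)^p .$$

Apply (5) and Theorem 1. ∎

Since $\Delta\le\lambda_{\max}(W)$, the number of rounds has the same order as in the synchronous method [2]. A round of that method waits for the slowest link. Here its cost is a power mean over the links at a vertex.

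## 4 Conclusion

Accelerated stochastic block coordinate descent needs neither bounded delays nor advance knowledge of them. A weighted moment of the incoming ages of any order above four suffices, and no moment of order below four does.

Several limitations remain. The logarithmic gap at $p=4$ is open. Advancing without a neighbor requires the coupling information in (A1), and nodes store past iterates. Our bounds also do not exploit small block Lipschitz constants, as [4, 5] do for short delays.

## References

1. C. Zhang, H. Qian, J. Xie. An asynchronous decentralized algorithm for Wasserstein barycenter problem. arXiv:2304.11653.
2. P. Dvurechensky, D. Dvinskikh, A. Gasnikov, C. A. Uribe, A. Nedić. Decentralize and randomize: faster algorithm for Wasserstein barycenters. arXiv:1806.03915.
3. C. Fang, Y. Huang, Z. Lin. Accelerating asynchronous algorithms for convex optimization by momentum compensation. Preprint, 2018.
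4. R. Hannah, F. Feng, W. Yin. A2BCD: an asynchronous accelerated block coordinate descent algorithm with optimal complexity. arXiv:1803.05578.
5. R. Cole, Y. Tao. An analysis of asynchronous stochastic accelerated coordinate descent. arXiv:1808.05156.
6. Y. Arjevani, O. Shamir, N. Srebro. A tight convergence analysis for stochastic gradient descent with delayed updates. ALT, 2020.
7. M. Gürbüzbalaban, M. H. Rafi, N. S. Aybat, W. U. Bajwa. DREAM: delay-resistant acceleration with momentum. arXiv:2610.37444.
8. A. Attia, O. Gaash, T. Koren. Faster stochastic optimization with arbitrary delays via asynchronous mini-batching. arXiv:2408.07503.
9. M. Ubl, M. T. Hale. Faster asynchronous nonconvex block coordinate descent with locally chosen stepsizes. arXiv:2203.11307.
10. M. Even, H. Hendrikx, L. Massoulié. Asynchronous speedup in decentralized optimization. arXiv:2106.03585.
11. T. Sun, R. Hannah, W. Yin. Asynchronous coordinate descent under more realistic assumptions. arXiv:1705.08494.
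12. E. Pond, Y. Zhao, M. Hale. A distributed asynchronous generalized momentum algorithm without delay bounds. Preprint, 2025.
13. B. Awerbuch. Complexity of network synchronization. J. ACM, 1985.
14. Q. Ho et al. More effective distributed ML via a stale synchronous parallel parameter server. NIPS, 2013.
15. S. U. Stich, S. P. Karimireddy. The error-feedback framework. JMLR, 2020.
16. M. B. Giles. Multilevel Monte Carlo path simulation. Operations Research, 2008.
17. G. Lan. An optimal method for stochastic composite optimization. Mathematical Programming, 2012.
18. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
19. B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NIPS, 2016.
20. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NIPS, 2015.

## Appendix

### A. Proof of Lemma 1

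A node never loses information, so $t-l_{ij}(t)$ is nondecreasing in $t$. This remains true with our convention for $t>N$. Hence

$$l_{ij}(t-1+b_{s+1})\le l_{ij}(t-1+b_s)+b_s ,$$

which shows that the sets are nested. The description of $J_{i,0}(t)$ follows from $b_0=1$. All lags are less than $N=b_S$, so $J_{i,S}(t)$ is empty.

By (6), a positive lag forces $w_{ij}<1$. Also by (6), in any round the blocks with lag at least $b_s$ have total weight less than $b_s^{-p}$. The set $J_{i,s}(t)$ is a union of two such sets. ∎

### B. Proof of Theorem 1

The algorithm terminates, because an unfinished node with the fewest completed rounds eventually has zero lags and is then activated. At scale $s$ a node computes at most $N/b_s$ corrections, each with two calls. The total number of calls is thus at most $mN(B+2)$.

All iterates have finite second moments. This follows by induction on $t$, since $\nabla\varphi$ grows at most linearly and the variance is bounded.

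Put $\delta_s(t)=v_s(t)-v_s(t-1)$. Lines 3 and 4 of the algorithm give $v_0=\zeta$ and

$$\zeta(t)=v_s(t-1)+b_s\delta_s(t),\qquad\sum_{s=0}^SM_s\delta_s(t)=-d(t).\tag{7}$$

For a random sequence $X$, write $[\![X]\!]=\big(\mathbb E\sum_{t=1}^N\|X(t)\|^2\big)^{1/2}$. Delaying a sequence that vanishes for $t\le0$ does not increase this norm. Define

$$D_s^2=b_s[\![\delta_s]\!]^2+\mathbb E\|v_s(N)-\eta^*\|^2 .$$

**Step 1: forecast errors.** For $0\le l\le b_s$, (7) gives

$$\zeta(t)-\zeta(t-l)=b_s\delta_s(t)-b_s\delta_s(t-l)+\sum_{r=t-l}^{t-1}\delta_s(r).$$

Therefore

$$[\![\zeta(\cdot)-\zeta(\cdot-l)]\!]\le3b_s[\![\delta_s]\!]\le3\sqrt{b_s}\,D_s.\tag{8}$$

Since $A_t\eta(t)=\sum_{r\le t}r_+\zeta(r)$, we have

$$t\big(\lambda(t)-\lambda(t\mid t-b)\big)=\sum_{r=t-b+1}^t\frac{t\,r_+}{A_t}\big(\zeta(\min\{r,t-1\})-\zeta(t-b)\big).$$

There are $b$ coefficients, each at most $t^2/A_t\le2$. For $b\le b_s$, (8) bounds the norm of this sequence by $6b\sqrt{b_s}D_s$. Set

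$$F_{j,s}(t)=\sum_{b\in\{b_0,\dots,b_s\}}t\,\|\lambda_j(t)-\lambda_j(t\mid t-b)\| .$$

Minkowski's inequality and $b_0+\dots+b_s\le2b_s$ give

$$[\![F_s]\!]\le12\,b_s^{3/2}D_s.\tag{9}$$

**Step 2: gradient errors.** For $s\ge1$, holding the query points fixed, let

$$\bar e_{i,s}(t)=\mathbb E_\xi e_{i,s}(t,\xi),\qquad\rho_{i,s}(t)^2=\mathbb E_\xi\|e_{i,s}(t,\xi)\|^2 .$$

The points $\omega_{i,s}(t)$ and $\omega_{i,s-1}(t)$ differ only in blocks $j\in J_{i,s-1}(t)\setminus J_{i,s}(t)$. For these blocks $l_{ij}(t)<b_s$, so the forecast has depth at most $b_s$.

Change the blocks one at a time, and apply (A1), Cauchy–Schwarz and Lemma 1. On every sample path,

$$\rho_{i,s}(t)^2\le\Big(\sum_{j\in J_{i,s-1}(t)}C_{ij}F_{j,s}(t)\Big)^2\le2b_{s-1}^{-p}\sum_{j:\,w_{ij}<1}\frac{C_{ij}^2}{w_{ij}}F_{j,s}(t)^2 .$$

Sum over $i$ and $t$, and use (A1), (9) and $12\sqrt2<17$. This gives

$$E_s:=[\![\rho_s]\!]\le17\,L\,b_{s-1}^{-p/2}\,b_s^{3/2}D_s.\tag{10}$$

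**Step 3: corrections.** Fix $s\ge1$, and write $b=b_s$ and $n=N/b$. For $1\le q\le n$ let

$$I_q=\{(q-1)b+1,\dots,qb\},\qquad V_q=v_s((q-1)b),\qquad Y_q=\sum_{t\in I_q}\bar e_s(t).$$

Set $V_{n+1}=V_{n+2}=\eta^*$ and $Y_{-1}=Y_0=0$.

Let $c_s(t)$ be the correction used in round $t$. It is constant on each $I_q$ and vanishes for $q\le2$. For $q\ge3$, condition on the history just before node $i$ draws its correction for $I_q$. The $i$-th blocks of $V_q$ and $Y_{q-2}$ are then determined, and $b\,c_{i,s}$ has conditional mean equal to the $i$-th block of $Y_{q-2}$.

Apply this to each block separately, and then sum by parts:

$$\mathbb E\sum_t\langle\bar e_s(t)-c_s(t),\zeta(t)-\eta^*\rangle=\mathbb E\sum_q\sum_{t\in I_q}\langle\bar e_s(t)-c_s(t),\zeta(t)-V_q\rangle+\mathbb E\sum_{q=1}^n\langle Y_q,V_q-V_{q+2}\rangle .$$

Jensen's inequality and the uniform choice of $r$ give

$$[\![\bar e_s]\!]\le E_s,\qquad[\![c_s]\!]\le E_s,\qquad\mathbb E\sum_q\|Y_q\|^2\le bE_s^2 .$$

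For $t\in I_q$, (7) gives $\zeta(t)-V_q=b\delta_s(t)+\sum_{r\in I_q,\,r<t}\delta_s(r)$. This sequence has norm at most $2b[\![\delta_s]\!]\le2\sqrt bD_s$. The first sum is therefore at most $4\sqrt bE_sD_s$.

For $q<n$, the difference $V_{q+1}-V_q$ is the sum of $\delta_s$ over $I_q$. For $q=n$ it has the additional term $\eta^*-v_s(N)$. Hence $\mathbb E\sum_q\|V_q-V_{q+1}\|^2\le2D_s^2$, and so $\mathbb E\sum_q\|V_q-V_{q+2}\|^2\le8D_s^2$. The second sum is therefore at most $3\sqrt bE_sD_s$.

Combining these estimates with (10),

$$\mathbb E\sum_t\langle\bar e_s(t)-c_s(t),\zeta(t)-\eta^*\rangle\le7\sqrt{b_s}E_sD_s\le476\,L\,b_{s-1}^{2-p/2}D_s^2\le\tfrac12M_sD_s^2.\tag{11}$$

**Step 4: the update and the noise.** By (7),

$$\langle\delta_s(t),\zeta(t)-\eta^*\rangle=\tfrac12\|v_s(t)-\eta^*\|^2-\tfrac12\|v_s(t-1)-\eta^*\|^2+\big(b_s-\tfrac12\big)\|\delta_s(t)\|^2 .$$

Multiply by $-M_s$, sum over $s$ and $t$, and use $b_s-\frac12\ge\frac12b_s$. We obtain

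$$\mathbb E\sum_t\langle d(t),\zeta(t)-\eta^*\rangle\le\tfrac12\sum_{s=0}^SM_s(R^2-D_s^2).\tag{12}$$

Let $\nu_i(t)=G_i(t)-\nabla_i\varphi(\omega_{i,0}(t))$. It has mean zero given the history before its draw, and that history determines $\zeta_i(t-1)$.

By Lemma 1, $\omega_{i,0}(t)$ differs from $\lambda(t)$ only in blocks $j$ with $(i,j)$ weak. So (A2) gives $\mathbb E\|\nu(t)\|^2\le\sigma^2/B$, and

$$-\mathbb E\sum_tt\langle\nu(t),\zeta(t)-\eta^*\rangle=-\mathbb E\sum_tt\langle\nu(t),\delta_0(t)\rangle\le\gamma RD_0\le\tfrac\gamma2(R^2+D_0^2).\tag{13}$$

**Step 5: function values.** We have $\eta(t)-\lambda(t)=(t/A_t)\delta_0(t)$ and

$$A_t(\eta(t)-\lambda(t))=A_{t-1}(\eta(t-1)-\lambda(t))+t(\eta^*-\lambda(t))+t(\zeta(t)-\eta^*).$$

Smoothness at $\lambda(t)$, convexity and $t^2\le2A_t$ give

$$A_t\varphi(\eta(t))\le A_{t-1}\varphi(\eta(t-1))+t\varphi(\eta^*)+t\langle\nabla\varphi(\lambda(t)),\zeta(t)-\eta^*\rangle+L\|\delta_0(t)\|^2 .$$

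Since $\omega_{i,S}(t)=\lambda(t)$, the errors telescope over $s$:

$$t\nabla\varphi(\lambda(t))=d(t)-t\nu(t)+\sum_{s\ge1}\big(\bar e_s(t)-c_s(t)\big).$$

Sum the descent inequality over $t$, and insert (11), (12) and (13). Because $M_0=2L+\gamma$, every $D_s^2$ cancels, leaving

$$A_N\big(\mathbb E\varphi(\eta(N))-\varphi(\eta^*)\big)\le\tfrac12\Big(2L+2\gamma+\sum_{s\ge1}M_s\Big)R^2 .$$

Now $A_N\ge N^2/2$ and $2L+\sum_{s\ge1}M_s\le10^3H_p(N)L$. This proves (a).

**Part (b).** List the iterations with $\bar\tau(k)\le h$ and keep every $h$-th one. With $k_0=0$, this gives $k_1<\dots<k_N\le K$ with $k_t-k_{t-1}\ge h$.

We show by induction on $t$ that a node activated at or after $k_t$ ends that activation with at least $t$ completed rounds. Fix such a node $i$, and put $q_j=\lceil\tau_{ij}(k_t)/h\rceil\ge1$.

If $q_j<t$, then $i$ holds the result of an activation of $j$ at iteration $k_t-\tau_{ij}(k_t)\ge k_{t-q_j}$. The induction hypothesis gives $n_{ij}\ge t-q_j$. If $q_j\ge t$, the same inequality is trivial.

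For every outstanding round up to $t$, the lags are therefore at most $q_j-1$. By (4), rule (6) permits all these rounds. This proves (b).

Finally, let $p>4$. Then $H_p(N)\le H:=(1-2^{2-p/2})^{-1}$. Take $N$ to be the least power of two that is at least $R\sqrt{2000HL/\epsilon}$, and take $B=\max\{1,\lceil16\sigma^2R^2/(N\epsilon^2)\rceil\}$. Each term in (a) is then at most $\epsilon/2$. The statement about the median is (b) with $h=\bar\tau$. ∎

### C. Proof of Proposition 1

Let $T_i(t)$ be the iteration in which node $i$ executes round $t$. Let $U_{ij}(t)$ be the first iteration at whose start $i$ holds round $t$ of node $j$. Put $x_t=\max_i\mathbb Ee^{T_i(t)/\theta}$ and $x_0=1$. The hypothesis gives $\mathbb Ee^{U_{ij}(t)/\theta}\le2x_t$. It also gives $e^{1/\theta}\le2$, because transit times are at least one.

Let $Z$ be the first iteration at whose start the data of node $i$ satisfy (6) for round $t$. Then $T_i(t)$ is the first activation of $i$ at or after $Z$.

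If $Z>1$, the rule fails at iteration $Z-1$. At that moment a lag $l\ge1$ on block $j$ implies $U_{ij}(t-l)\ge Z$. In all cases, therefore,

$$e^{Z/\theta}\le2+\sum_jw_{ij}\sum_{l=1}^{t-1}l^pe^{U_{ij}(t-l)/\theta}.$$

It follows that $x_t\le4\sum_{l=1}^tl^px_{t-l}$. Choose $\kappa=\kappa(p)$ with $4\sum_{l\ge1}l^p\kappa^{-l}\le1$. Induction gives $x_t\le\kappa^t$, and Jensen's inequality gives $\mathbb E\max_iT_i(N)\le\theta\ln(m\kappa^N)$. ∎

### D. Proof of Theorem 2

We first consider two parties, each with the exact partial gradient oracle for one block of a function on $\mathbb R^n\times\mathbb R^n$. In a *phase*, each party queries its own oracle adaptively, and then they exchange everything they know.

The proof splits Nesterov's chain [18] between the parties, in the spirit of [20]. It uses random directions and flat regions as in [19]. Our flat regions grow with $\|x\|$, which allows queries of any norm.

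**Lemma 2.** *Fix positive integers $P$ and $Q$, and let $n$ be sufficiently large. For every randomized protocol with $P$ phases and at most $Q$ queries, there is a convex $1$-smooth $f$ with a minimizer of norm at most $R$ on which the expected error is at least $R^2/(600P^2)$.*

*Proof.* **The function.** Draw uniformly random orthonormal vectors $U_1,\dots,U_{2P}$, with the odd ones in the first block and the even ones in the second. A party *owns* the vectors in its block. Put

$$y_k=\langle U_k,x\rangle,\qquad y_{2P+1}=0,\qquad z_k=y_k-y_{k+1},\qquad\vartheta=\frac R{4P^{3/2}} .$$

For small $\alpha>0$ define

$$f(x)=\frac1{16}\sum_{k=1}^{2P}\big(|z_k|-2\alpha\|x\|\big)_+^2+\frac{\sqrt\alpha}2\|x\|^2-\frac\vartheta8y_1 .$$

In this proof, constants in $O(\cdot)$ depend only on $P$.

Each squared term is $C^1$, and its gradient vanishes outside the open set $\{|z_k|>2\alpha\|x\|\}$. On that set its Hessian is $2\nabla z_k\nabla z_k^\top+O(\alpha)$, because $|z_k|\le2\|x\|$ and the Hessian of $\|x\|$ has norm $1/\|x\|$. Also $\sum_k\nabla z_k\nabla z_k^\top\preceq4I$. Thus $\nabla f$ is Lipschitz, and almost everywhere

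$$(\sqrt\alpha-O(\alpha))I\preceq\nabla^2f\preceq\big(\tfrac12+\sqrt\alpha+O(\alpha)\big)I .$$

For small $\alpha$, the function $f$ is strongly convex and $1$-smooth.

Since $\sum_kz_k=y_1$,

$$f(x)+\frac{P\vartheta^2}8=\frac1{16}\sum_k(z_k-\vartheta)^2+\frac{\sqrt\alpha}2\|x\|^2-r(x),\qquad0\le r(x)\le O(\alpha)\|x\|^2.\tag{14}$$

The point $x^\circ=\vartheta\sum_k(2P+1-k)U_k$ has all $z_k=\vartheta$ and $\|x^\circ\|^2\le8P^3\vartheta^2=R^2/2$. At this point (14) is at most $\sqrt\alpha R^2/4$. For small $\alpha$, it follows that the minimizer has norm at most $R$.

Suppose $|y_k|\le\alpha\|x\|$ for all $k>P$. For those $k$ we have $(z_k-\vartheta)^2\ge\vartheta^2/2-4\alpha^2\|x\|^2$. For small $\alpha$, (14) then gives

$$f(x)-\min f\ge\frac{P\vartheta^2}{32}-\frac{\sqrt\alpha R^2}4\ge\frac{R^2}{550P^2}.\tag{15}$$

Fix such an $\alpha$. It does not depend on $n$.

**An idealized execution.** Fix the random seed of the protocol. The answer to a party's query $x$ is a linear combination of that party's block of $x$ and the vectors it owns. The coefficients depend only on $\|x\|$ and the $y_k$.

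In the *idealized* execution, we delete the explicit $U_k$ terms with $k>r$ from every answer in phase $r$. Call a query *blind to $k$* in either of two cases:

- it is made in a phase $r<k$;
- it is made in phase $k$ by the party that does not own $U_k$.

We also call the output blind to every $k>P$.

Fix $k$, and condition on all $U_l$ with $l\ne k$. Then $U_k$ is uniform on the unit sphere of a subspace of dimension at least $n-P$. In the idealized execution, the points blind to $k$ form a sequence in which each point is determined by the inner products of $U_k$ with the preceding points.

Project these points onto that subspace and orthonormalize them. This gives at most $Q+1$ vectors $q_1,q_2,\dots$. Given the inner products with $q_1,\dots,q_{l-1}$, the remaining component of $U_k$ is rotation invariant. Hence

$$\mathbb E\langle U_k,q_l\rangle^2\le\frac1{n-P-Q}.$$

Every point $x$ blind to $k$ satisfies $y_k^2\le\|x\|^2\sum_l\langle U_k,q_l\rangle^2$. By Markov's inequality and a union bound, the event

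$$|y_k|\le\alpha\|x\|\quad\text{for all }k\text{ and all }x\text{ blind to }k$$

has probability at least $1-2P(Q+1)/(\alpha^2(n-P-Q))$.

**The true execution.** Assume this event holds. Consider a query in phase $r$ and a vector $U_k$ with $k>r$ that the querying party owns. The coefficient of $U_k$ comes only from the squared terms with indices $k-1$ and $k$.

The query is blind to every index at least $k$. It is also blind to $k-1$, because $r\le k-1$ and the party does not own $U_{k-1}$. Both squared terms therefore have zero gradient, and the deleted coefficient is zero.

By induction over the queries, the true and idealized executions coincide, and the output satisfies (15). The event has probability tending to one as $n\to\infty$, and the error is always nonnegative. Averaging over the seed and then fixing a suitable realization of the $U_k$ proves the lemma. ∎

**Part (a).** Let $T\in\{h,K\}$, $m'=\lceil(T/h)^p\rceil$ and $\ell=L/(2\sqrt{m'})$. Use nodes $0,1,\dots,m'$ and the objective

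$$\varphi(x)=\ell\,f\Big(x_0,\ \frac1{\sqrt{m'}}\sum_{j\ge1}x_j\Big),$$

where $f$ is convex and $1$-smooth with a minimizer of norm at most $R$. The inner linear map has norm one and an isometric right inverse. So $\varphi$ is convex and $L$-smooth, and it has a minimizer of norm at most $R$.

For $j,j'\ge1$, valid coupling constants are

$$C_{00}=\ell,\qquad C_{0j}=C_{j0}=\frac L{2m'},\qquad C_{jj'}=\frac\ell{m'} .$$

All row and column sums are at most $L$, so the problem is balanced.

Activate every node in every iteration. Results of node $0$ reach the other nodes after $T$ iterations, and all other results arrive after one. For $i=0$ the sum in (5) is at most $1$. For $i\ge1$ it is at most $T^p/(2m')+1/2\le h^p$. Thus (5) always holds.

Let one party simulate node $0$ and the other simulate the remaining nodes. Divide the $K$ iterations into segments of length at most $T$. Within a segment, the second party needs no result that node $0$ produces in that segment. It can therefore simulate the segment in one phase, after which the first party simulates it in another.

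The algorithm thus becomes a protocol with $P=2\lceil K/T\rceil\le4K/T$ phases. By Lemma 2 and $m'\le2(T/h)^p$, some $f$ forces an expected error of at least

$$\frac{\ell R^2T^2}{9600K^2}\ge\frac{LR^2}{30000}\Big(\frac hT\Big)^{p/2}\Big(\frac TK\Big)^2 .$$

Choose $T=h$ if $p\ge4$, and $T=K$ if $p<4$.

**Part (b).** We use Assouad's argument. The claim is trivial for $\sigma=0$, so let $\sigma>0$. Take scalar blocks, let $u$ be uniform on $\{\pm R/\sqrt m\}^m$, and set

$$\varphi(x)=\frac\mu2\|x-u\|^2,\qquad g_i(x,\xi)=\mu(x_i-u_i)+\xi,\qquad\xi\sim\mathcal N(0,\sigma^2/m),$$

where $\mu=\min\{L,\frac\sigma{2R}\sqrt{m/Q}\}$. This problem is balanced and satisfies (A2).

Each fresh sample at node $i$ contributes $2\mu^2R^2/\sigma^2$ to the Kullback–Leibler divergence between the transcripts for the two signs of $u_i$. Reusing a sample contributes nothing. Averaged over $u$ and $i$, the divergence is at most $2\mu^2R^2Q/(m\sigma^2)\le1/2$.

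By Pinsker's and Jensen's inequalities, the average total variation distance is at most $1/2$. In expectation, the output therefore misses at least a quarter of the signs. Each missed sign costs at least $\mu R^2/(2m)$, so the expected error is at least

$$\frac{\mu R^2}8\ge\frac1{16}\min\Big\{LR^2,\ \sigma R\sqrt{m/Q}\Big\}.\qquad∎$$
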